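# The Critical Condition Number of Signum-Based Hessian Averaging in Distributed Time-Varying Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several algorithms for distributed time-varying optimization average the local $m\times m$ Hessians by entrywise signum consensus and invert the estimate, protected by a dead zone, a projection or a waiting time. This note asks whether protection is needed when every local cost is strongly convex. We take $m\ge2$, connected undirected graphs and zero initial internal states. We first show that the closure of the set reachable by unforced signum consensus, over all such graphs, is exactly the octagonal hull of the compact set of allowed initial values. For constant Hessians with spectra in $[h_-,h_+]$, this gives the sharp threshold $\kappa_m=(m+\sqrt2)/(m-\sqrt2)$. If $h_+/h_-<\kappa_m$, all estimates stay positive definite on every graph. If $h_+/h_->\kappa_m$, an estimate can become singular on a tree of maximum degree three, and the unprotected optimizer can escape in finite time for all gains. The positive result extends to quadratic costs with boundedly varying Hessians when the estimator gain is large enough. A coupling normalized by the Frobenius norm removes the restriction on the condition number.

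## I. Introduction

Prediction-correction methods track a moving minimizer by adding a feedforward term to gradient feedback. This term contains the inverse Hessian of the global cost [1]. In a network with nonidentical costs, no agent knows that Hessian. A standard tool for estimating it is the finite-time signum estimator of Chen, Cao and Ren [2], applied to each matrix entry.

The estimate must be invertible whenever it is used. This has been arranged by a projection [3] or by a waiting time [3]–[5]. Jiang, Wu and Wang [6] avoid waiting by placing a *Dead Zone Algorithm* (DZA) between the estimator and an adaptive optimizer. They motivate it by local Hessians that are not positive definite. This suggests a question: *can the DZA be deleted when all local Hessians are positive definite?* For linear consensus on constant Hessians the answer would be yes, since every estimate is a convex combination of the data.

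Nonlinear entrywise operations are known to behave differently. Coordinatewise agreement can leave the convex hull of its inputs [7], and entrywise soft thresholding can destroy positive definiteness [8]. In image processing, matrix entries are coupled in order to preserve it [9], [10]. Convergence of multidimensional signum protocols is studied in [11]. We are not aware of an earlier description of the set that the signum estimator can reach, or of a sharp condition for its invertibility.

The contributions are as follows. Throughout, graphs are connected and undirected, $m\ge2$, and the internal state of the estimator starts at zero.

(i) We determine the closure of the set reachable by unforced componentwise signum consensus over all graphs. Trees of maximum degree three already generate all of it (Theorem 1).

(ii) For constant Hessians, the worst-case critical condition number is exactly $(m+\sqrt2)/(m-\sqrt2)$. On every graph the critical value tends to one as $m\to\infty$. On paths, cycles and complete graphs it is $1+\Theta(m^{-1/2})$, uniformly in the number of agents (Theorem 2).

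(iii) The same threshold decides whether the DZA can be deleted from the algorithm of [6] for quadratic costs, given a large enough estimator gain (Theorem 3). We also give a necessary condition for a coupling to be safe at all condition numbers, and a coupling that is safe (Theorem 4).

**Notations.** The real symmetric $m\times m$ matrices form the space $\mathbb S^m$, and $\lambda_1(A)$ is the least eigenvalue of $A\in\mathbb S^m$. We write $|\cdot|$ for the Euclidean norm, the spectral norm or the cardinality, and $|\cdot|_F$ for the Frobenius norm. The all-ones matrix is $J$. The set-valued signum $\operatorname{Sgn}$ agrees with $\operatorname{sgn}$ except that $\operatorname{Sgn}(0)=[-1,1]$. For $s\ge0$, let $\operatorname{clip}_s(y)=\max\{-s,\min\{y,s\}\}$. These functions and the median $\operatorname{med}(\cdot,\cdot,\cdot)$ act componentwise. The partial time derivative of $\nabla f$ is $\nabla_tf$.

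## II. Preliminaries and Problem Statement

### A. Preliminaries

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a simple graph with $N\ge2$ nodes and neighbor sets $\mathcal N_i$. Sums over $\mathcal E$ count each edge once.

**Assumption 1** (Graph connectivity). $\mathcal G$ is connected and undirected.

The *signum flow* with gain $\omega>0$, states $y_i\in\mathbb R^n$ and bounded measurable forcing $w_i$ is

$$\dot y_i=w_i(t)-\omega\sum_{j\in\mathcal N_i}s_{ij},\qquad s_{ij}=-s_{ji}\in\operatorname{Sgn}(y_i-y_j).\tag{1}$$

For a finite convex function $\Phi$ and bounded measurable $w$, the inclusion $\dot y\in w-\partial\Phi(y)$ has exactly one locally absolutely continuous solution from each initial state [12, Ch. III]. System (1) is the case $\Phi=\omega\sum_{\mathcal E}|y_i-y_j|_1$, and its solution is the usual Filippov solution. Each coordinate evolves separately. When $w=0$, the gain $\omega$ only rescales time.

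### B. Problem Definition

Agent $i$ has the cost $f_i(x,t)=\frac12x^\top H_i(t)x+R_i^\top(t)x$ on $\mathbb R^m$, where $m\ge2$ and $H_i(t)\in\mathbb S^m$. Let $H=\sum_iH_i$ and $\bar H=H/N$, and let $r^*(t)$ minimize $\sum_if_i(\cdot,t)$.

**Assumption 2** (Strong convexity and boundedness). $H_i$ and $R_i$ are continuously differentiable, and $H_i,R_i,\dot R_i$ are bounded. There are $h_1>0$ and $h_2\ge0$ such that $\lambda_1(H(t))\ge h_1$ and $|\dot H_i(t)|\le h_2$ for all $i$ and $t$.

The estimator of [6] is

$$\dot\xi_i=-\omega\sum_{j\in\mathcal N_i}\operatorname{sgn}(z_i-z_j),\qquad z_i=\xi_i+H_i(t).\tag{2}$$

It requires $\sum_i\xi_i(0)=0$. We always take $\xi_i(0)=0$, which needs no coordination. Then $z$ solves (1) with $w_i=\dot H_i$ and $z_i(0)=H_i(0)$. Each $z_i$ is symmetric by uniqueness, and $\sum_iz_i=H$.

The optimizer of [6] is

$$\begin{aligned}
\dot x_i&=-\sum_{j\in\mathcal N_i}\big(\alpha_{ij}(x_i-x_j)+\beta_{ij}S(x_i-x_j)\big)+\phi_i,\\
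\phi_i&=-k\nabla f_i(x_i,t)-\hat z_i^{-1}\nabla_tf_i(x_i,t),\\
\dot\alpha_{ij}&=|x_i-x_j|^2,\qquad \dot\beta_{ij}=|x_i-x_j|_1-m\epsilon_1\eta_t .
\end{aligned}\tag{3}$$

Here $k,\epsilon_1,\epsilon_2>0$, $\eta_t=\exp(-\epsilon_2t)$, and $S(y)=y/(|y|+\epsilon_1\eta_t)$ componentwise. Admissible initial gains satisfy $\alpha_{ij}(0)=\alpha_{ji}(0)\ge0$ and $\beta_{ij}(0)=\beta_{ji}(0)\ge m\epsilon_1/\epsilon_2$.

The DZA sets $\hat z_i=z_i$ while all eigenvalues of $z_i$ have modulus at least a threshold $h_0>0$. Otherwise it outputs a stored nonsingular matrix. We call (3) *unprotected* if $\hat z_i=z_i$ at all times.

For constant Hessians, define the *overshoot* and the *critical condition number* by

$$\Gamma(m,\mathcal G)=\sup\{|z_i(t)|:\ i\in\mathcal N,\ t\ge0,\ |H_j|\le1\ \forall j\},\qquad
\kappa^*(m,\mathcal G)=\frac{\Gamma+1}{\Gamma-1},$$

with $\kappa^*=\infty$ if $\Gamma=1$. Given $0<h_-\le h_+$, put $h_c=(h_++h_-)/2$ and $h_r=(h_+-h_-)/2$.

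**Lemma 1.** *Consider constant Hessians with spectra in $[h_-,h_+]$. If $h_+/h_-<\kappa^*(m,\mathcal G)$, all $z_i(t)$ are positive definite. If $h_+/h_->\kappa^*(m,\mathcal G)$, some choice of such Hessians makes some $z_i(t)$ singular.*

*Proof.* The case $h_r=0$ is trivial. Otherwise write $H_j=h_cI_m+h_rB_j$ with $|B_j|\le1$. Then $z_i(t)=h_cI_m+h_ry_i(t/h_r)$, where $y$ is the unforced flow from $(B_j)$. The flow is odd in its initial data, so the infimum of $\lambda_1(z_i(t))$ over all data, nodes and times is $h_c-h_r\Gamma$. Comparing this with zero and using continuity in $t$ gives both claims. ∎

## III. Reachable Set and Critical Condition Number

### A. The Octagonal Hull

For a nonempty compact $K\subset\mathbb R^n$, define

$$\operatorname{Oct}(K)=\Big\{u:\ \sigma u_p+\sigma'u_q\le\max_{a\in K}(\sigma a_p+\sigma'a_q)\ \ \forall p,q,\ \forall\sigma,\sigma'\in\{\pm1\}\Big\}.$$

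The choice $p=q$ is allowed and gives the bounding box of $K$. Polyhedra of this form are called octagons in program analysis [13].

**Theorem 1.** *Let $n\ge2$, let $K\subset\mathbb R^n$ be nonempty and compact, and let $w=0$ in (1).*

1. *On every graph, initial values in $K$ give $y_i(t)\in\operatorname{Oct}(K)$ for all $i$ and $t$.*
2. *For every $u\in\operatorname{Oct}(K)$ and $\varepsilon>0$, there are a tree of maximum degree three, initial values in $K$, a node $i$ and a time $T$ such that $|y_i(T)-u|_\infty\le\varepsilon$.*

*Consequently, $K$ is forward invariant on every connected graph if and only if $K=\operatorname{Oct}(K)$.*

*Proof.* See Appendix B.

**Remark 1.** Part 1 follows from a comparison principle. The substance is part 2, which says that no further closed constraint survives. Its proof makes a fixed tree with equal edge gains evaluate an arbitrary iterated median. It uses the interpolation argument of Baker and Pixley [14] and a recursion modeled on Fitch's parsimony algorithm [15].

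### B. The Critical Condition Number

**Theorem 2.** *Suppose Assumption 1 holds and $m\ge2$.*

1. *We have*
$$\sup_{\mathcal G}\Gamma(m,\mathcal G)=\frac m{\sqrt2},\qquad \inf_{\mathcal G}\kappa^*(m,\mathcal G)=\kappa_m:=\frac{m+\sqrt2}{m-\sqrt2}.$$
*Both values are unchanged if $\mathcal G$ ranges only over trees of maximum degree three.*
2. *Every graph satisfies $\sqrt m/11\le\Gamma(m,\mathcal G)\le\sqrt{Nm}$.*
3. *For every $N$, paths and cycles satisfy $\Gamma\le4\sqrt m$, and complete graphs satisfy $\Gamma\le\sqrt{3m}$.*

*Proof.* See Appendix C.

Thus $\kappa_2\approx5.83$, $\kappa_3\approx2.78$ and $\kappa_{10}\approx1.33$. By part 2, no topology avoids the problem in high dimension. By parts 1 and 3, the worst overshoot jumps from order $\sqrt m$ to order $m$ when the allowed degree rises from two to three.

**Remark 2.** Constant positive definite diagonal Hessians never produce a singular estimate, by Theorem 1. The loss of definiteness comes from the off-diagonal entries, which are excluded in [5] and admitted in [6].

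## IV. Convergence Analysis Without the Dead Zone

The threshold $\kappa_m$ also governs the closed loop.

**Theorem 3.** *Consider (2) with the unprotected optimizer (3).*

1. *Suppose Assumptions 1 and 2 hold, every $H_i(0)$ has its spectrum in $[h_-,h_+]$, and $h_+/h_-<\kappa_m$. Then $\theta:=mh_r/(\sqrt2h_c)<1$. If*
$$\omega>\frac{Nh_2}{2(1-\theta)},$$
*then for all $i$ and $t$,*
$$\lambda_1(z_i(t))\ge\min\Big\{\frac{h_1}N,\ h_c\Big(1-\frac{2\omega\theta}{2\omega-Nh_2}\Big)\Big\}>0.\tag{4}$$
*For every $k>0$ and every admissible initial state, the adaptive gains are bounded and $x_i(t)-r^*(t)\to0$.*

2. *Suppose Assumption 1 holds and $h_+/h_->\kappa^*(m,\mathcal G)$. Then there are costs satisfying Assumption 2, with constant Hessians whose spectra lie in $[h_-,h_+]$, for which $x$ is unbounded on a finite time interval. This holds for all $k,\omega,\epsilon_1,\epsilon_2>0$ and every admissible initial state. In particular, it occurs on some tree of maximum degree three whenever $h_+/h_->\kappa_m$.*

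*Proof.* See Appendix D.

**Remark 3.** The condition on $\omega$ contains a factor $N/2$ that is absent from [6]. Such a factor is needed on general graphs. If the two halves of a path have drifts $\dot H_i=\pm h_2I_m$ on some interval, the middle edge can maintain agreement only if $\omega\ge Nh_2/2$. Our proofs do not rely on the convergence theorem of [6].

## V. Extensions: Other Matrix Couplings

One may replace $\omega\operatorname{sgn}$ in (2) by another odd map $\Psi:\mathbb S^m\to\mathbb S^m$. A natural candidate is the spectral signum, which replaces each eigenvalue by its sign. The next result rules it out. It also shows that the radial coupling

$$\Psi(Z)=\omega\,(1+|Z|_F^2)\frac{Z}{|Z|_F}\tag{5}$$

is safe. We interpret (5) as the subdifferential of $\omega(|Z|_F+|Z|_F^3/3)$.

**Theorem 4.**

1. *Let $\Psi$ be odd and Lipschitz near an indefinite matrix $A$, and suppose that $\Psi(A)$ is not a scalar multiple of $A$. Then, for two agents, some constant positive definite Hessians produce a singular estimate.*
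2. *Suppose Assumptions 1 and 2 hold and $\lambda_1(H_i(0))\ge h_->0$ for all $i$. Use (5) with $\omega>\max\{2N\sqrt m\,h_2,\ \pi N^2h_2/h_-\}$. Then $z_i(t)=\bar H(t)$ for $t\ge\pi N^2/\omega$, and for all $t$,*
$$\lambda_1(z_i(t))\ge\min\{h_1/N,\ h_--\pi N^2h_2/\omega\}>0.$$
*For every $k>0$ and every admissible initial state, the unprotected optimizer has bounded gains and $x_i(t)-r^*(t)\to0$.*

*Proof.* See Appendix E.

**Remark 4.** Part 1 applies to the spectral signum at $A=\operatorname{diag}(2,-1,\dots,-1)$. Part 2 combines two known ideas: a common diffusivity for all matrix entries [9] and fixed-time stabilization [16]. Its gain does not depend on an upper bound for the Hessians. Unlike the DZA, it requires the local Hessians to be positive definite initially.

## VI. Examples

Both examples are computed analytically, with $m=2$ and $\omega=1$.

**Example 1.** Two agents hold

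$$H_1=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad H_2=\begin{pmatrix}1&3\\3&10\end{pmatrix}.$$

Both matrices are positive definite. For $0\le t\le1$,

$$z_1(t)=\begin{pmatrix}1&1+t\\1+t&2+t\end{pmatrix},\qquad\det z_1(t)=1-t-t^2 .$$

The estimate is singular at $t=(\sqrt5-1)/2$.

**Example 2.** Attach three paths of $M$ agents each to a central agent $0$. Fix $\sqrt2<c<2$. Give every agent on path $l$ the Hessian $cI_2-B_l$, where

$$B_1=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad B_2=\begin{pmatrix}-1&1\\1&1\end{pmatrix},\qquad B_3=I_2 .$$

Give the center $cI_2-B_3$. All spectra lie in $[c-\sqrt2,c+\sqrt2]$.

Each path moves rigidly, with entrywise speed at most $1/M$ (see Step 3 of Appendix B). Hence, for $t\le1$, each entry of $cI_2-z$ is at least $1-1/M$ on two of the three paths. The same entry at the center starts at $0$ or $1$, and it rises at speed at least one whenever it is below $1-1/M$. Testing with the vector $(1,1)^\top/\sqrt2$ gives

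$$\lambda_1(z_0(1))\le c-2+2/M .$$

This is negative for $M>2/(2-c)$. As $c\uparrow2$, the condition number decreases to $\kappa_2$.

## VII. Conclusion

Strong convexity of all local costs does not make the entrywise signum estimate invertible. Over all connected graphs, the unforced estimates fill a dense subset of the octagonal hull of the data. The resulting threshold for deleting the dead zone is $(m+\sqrt2)/(m-\sqrt2)$, and a radial coupling removes it when the local Hessians are initially positive definite. The trees used to approach the threshold are large. The exact dependence of the worst overshoot on the number of agents remains open.

## Appendix

### A. Three Auxiliary Lemmas

**Lemma 2** (Comparison). *Let $y,y'$ be scalar solutions of (1) on the same graph, not necessarily connected, with forcings $w,w'$. If $y_i(0)-y_i'(0)\le c$ and $w_i-w_i'\le d$ for all $i$, then $y_i(t)-y_i'(t)\le c+dt$ for all $i$ and $t$.*

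*Proof.* Let $v_i=(y_i-y_i'-c-dt)_+$. Almost everywhere,

$$\frac{d}{dt}\frac12\sum_iv_i^2\le-\omega\sum_{\mathcal E}(v_i-v_j)(s_{ij}-s'_{ij}).$$

If $v_i>v_j$, then $y_i-y_j>y_i'-y_j'$, so $s_{ij}\ge s'_{ij}$. The right side is therefore nonpositive, and $v(0)=0$. ∎

The next property is well known for one-dimensional total variation flow [17].

**Lemma 3** (No splitting). *Consider the unforced scalar flow on a path or a cycle. Each maximal arc of equal values moves rigidly until it merges with another. In particular, neighbors that differ at time $t$ have had the same strict order throughout $[0,t]$.*

*Proof.* Number such an arc $1,\dots,L$, so that $\dot y_j=\omega(s_{j-1,j}-s_{j,j+1})$. The values $s_{0,1}$ and $s_{L,L+1}$ are fixed by the neighboring arcs, and we set them to zero where there is no such arc. Interpolate linearly between them on the inner edges. These values lie in $[-1,1]$ and give all nodes of the arc the same velocity. Restart the construction at each of the finitely many mergers. The result solves (1), so it is the unique solution. ∎

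**Lemma 4** (Convergence). *Suppose Assumptions 1 and 2 hold. Let $\hat z_i^{-1}$ be bounded and measurable, with $\hat z_i=\bar H$ for all $t\ge T$. Then, for every $k>0$, each admissible solution of (3) is global, has bounded gains, and satisfies $x_i-r^*\to0$.*

*Proof.* We follow the Lyapunov argument of [6], using the global gradient in place of the average tracking error. Below, $C$ and $C'$ denote constants.

The gains stay nonnegative, so $\frac d{dt}\frac12|x|^2\le x^\top\phi\le C(1+|x|^2)$. Hence the solution is global.

Let $\bar x=\frac1N\sum_ix_i$, $e_i=x_i-\bar x$ and $g=H\bar x+\sum_iR_i$. Then $|\bar x-r^*|\le|g|/h_1$ and $r^*$ is bounded, so $|\phi|\le C(1+|e|+|g|)$. For $t\ge T$, direct differentiation gives

$$\dot g=-\frac kNHg-\sum_i\Big(\frac kNHH_i+\dot H_i\Big)e_i .$$

Put $P=(|e|^2+|g|^2)/2$ and

$$V=P+\frac12\sum_{\mathcal E}\big((\alpha_{ij}-\bar\alpha)^2+(\beta_{ij}-\bar\beta)^2\big).$$

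Let $\lambda>0$ be the second smallest Laplacian eigenvalue of $\mathcal G$. Since $(x_i-x_j)^\top S(x_i-x_j)\ge\dot\beta_{ij}$,

$$\dot V\le-\frac{kh_1}N|g|^2+C|e|(1+|e|+|g|)-\bar\alpha\lambda|e|^2-\bar\beta\sqrt\lambda\,|e|+\bar\beta|\mathcal E|m\epsilon_1\eta_t .$$

For large $\bar\alpha$ and $\bar\beta$, Young's inequality gives $\dot V\le-cP+C'\eta_t$ with $c>0$. Thus $V$ is bounded and $P$ is integrable. Then $\dot P$ is bounded, and Barbalat's lemma gives $P\to0$. ∎

### B. Proof of Theorem 1

Take $\omega=1$. The negative of a scalar solution is a solution. For part 1, apply Lemma 2 with $d=0$ to $\sigma$ times coordinate $p$ and $-\sigma'$ times coordinate $q$. The final assertion of the theorem follows from parts 1 and 2 because $K$ is closed.

It remains to prove part 2. Call $a+\operatorname{clip}_s(b-a)$, with $a,b\in K$ and $s\ge0$, a *clip point* of $K$.

*Step 1: every $u\in\operatorname{Oct}(K)$ is a finite iterated median of clip points.*

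First let $n=2$. We claim that every boundary point $v$ of $\operatorname{Oct}(K)$ is a clip point. One of the eight nontrivial defining inequalities is tight at $v$. Signed permutations of the coordinates commute with $\operatorname{clip}_s$ and with $\operatorname{Oct}$, so two cases suffice. Let $a\in K$ maximize the sum of the coordinates, and let $b\in K$ maximize the first coordinate.

- Suppose $v_1+v_2=a_1+a_2$. Then $v=a+(s,-s)$. After exchanging the coordinates if necessary, before choosing $b$, we have $s\ge0$. Now $b_1-a_1\ge s$ and $b_2-a_2\le-(b_1-a_1)\le-s$. Hence $v=a+\operatorname{clip}_s(b-a)$.
- Suppose $v_1=b_1$. After reflecting the second coordinate if necessary, before choosing $a$, we have $v_2\ge b_2$. Put $s=a_2-v_2$. From $v_1+v_2\le a_1+a_2$ we get $s\ge b_1-a_1\ge0$. Also $b_2-a_2\le-s$. Again $v=a+\operatorname{clip}_s(b-a)$.

For any $u$ in this planar octagon, there are boundary points $(u_1,v^-)$, $(u_1,v^+)$ and $(v^0,u_2)$ with $v^-\le u_2\le v^+$. Their median is $u$.

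Now let $n\ge2$ be arbitrary. We show by induction that, for each set $\mathcal I$ of at least two coordinates, some iterated median of clip points agrees with $u$ on $\mathcal I$. For $|\mathcal I|=2$, apply the planar result to the projection of $K$ and lift the points $a,b$ to $K$. For $|\mathcal I|\ge3$, choose distinct $p_1,p_2,p_3\in\mathcal I$ and iterated medians $c_l$ that agree with $u$ on $\mathcal I\setminus\{p_l\}$. In each coordinate of $\mathcal I$, at least two of them agree with $u$. Hence so does $\operatorname{med}(c_1,c_2,c_3)$.

*Step 2: a tree that evaluates the expression.*

Fix such an expression for $u$. Since $u=\operatorname{med}(u,u,u)$, we may assume that it contains a median. We build a labeled rooted tree recursively.

A clip point gives a single leaf labeled by that point. For $c=\operatorname{med}(c_1,c_2,c_3)$, take two copies of the tree of each $c_l$ and add five nodes, all labeled $c$:

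- three nodes $v_{12},v_{23},v_{31}$, where the children of $v_{ll'}$ are the roots of one copy for $c_l$ and one copy for $c_{l'}$, each copy being used once;
- a node $v_*$ with children $v_{12}$ and $v_{23}$;
- a root with children $v_*$ and $v_{31}$.

Every inner node has two children. Let $\nu$ be the number of inner nodes, let $D$ be the $\ell_\infty$-diameter of $K$, and put $T_1=\nu D$. Further trees will be attached at the leaves only, and all initial values will lie in $K$.

**Claim.** *If every leaf stays within $\varepsilon$ of its label in $\ell_\infty$ during $[T-T_1,T]$, then the root is within $\varepsilon$ of $u$ at time $T$.*

Fix a coordinate $q$. We prove the upper bound, the lower bound being symmetric. Call a node *active* if its label and the labels of all its ancestors have $q$-th coordinate at most $u_q$. The root is active. Let $\mathcal Q$ be the set of active inner nodes.

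Define a score $\chi$ as follows. It is $1$ at active leaves and $-1$ at inactive nodes. At $v\in\mathcal Q$ with children $v',v''$, it is

$$\chi(v)=\min\{1,\chi(v')+\chi(v'')\}.\tag{6}$$

We show by induction that $\chi\ge0$ on $\mathcal Q$, and that $\chi=1$ at every active root of a subexpression. If the root for $\operatorname{med}(c_1,c_2,c_3)$ is active, then the roots for at least two of the $c_l$ are active, and they have score $1$. The scores of $v_{12},v_{23},v_{31}$ are therefore $(1,1,1)$ or a permutation of $(1,0,0)$. It follows that $\chi(v_*)\ge0$ and that the new root has score $1$.

For $\mathcal P\subseteq\mathcal Q$, let $\Delta(\mathcal P)$ be the number of edges from $\mathcal P$ to active nodes outside $\mathcal P$, minus the number of edges from $\mathcal P$ to inactive nodes. Then

$$\Delta(\mathcal P)\ge1\qquad\text{whenever }\mathcal P\ne\emptyset.\tag{7}$$

To see this, note that $\Delta$ is additive over connected components. So let $\mathcal P$ be connected, with top node $v$. Sum the inequality $\chi(j)\le\chi(j')+\chi(j'')$ from (6) over $j\in\mathcal P$. After cancellation, $\chi(v)$ is at most the total score of the children lying outside $\mathcal P$. Hence the downward edges contribute at least $\chi(v)$ to $\Delta(\mathcal P)$. If $v$ is the root of the whole tree, then $\chi(v)=1$. Otherwise $\chi(v)\ge0$, and the edge to the active parent of $v$ contributes one more. This proves (7).

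Now set

$$F(t)=\sum_{v\in\mathcal Q}(y_{v,q}(t)-u_q-\varepsilon)_+,$$

and let $\mathcal P(t)$ be the set of nodes whose term is positive. During $[T-T_1,T]$, each edge from $\mathcal P(t)$ to an active node outside it exerts force $-1$. Each edge to an inactive node exerts force at most $1$, and inner edges cancel. By (7), $\dot F\le-1$ almost everywhere while $F>0$.

By part 1, all states lie in the bounding box of $K$, as does $u$. Thus $F(T-T_1)\le\nu D=T_1$, and $F(T)=0$. The claim follows.

*Step 3: holding the leaves near their labels.*

Consider a leaf with label $c=a+\operatorname{clip}_s(b-a)$. We may assume $s>0$, since the case $s=0$ is covered by taking $b=a$. Let $L=\lceil T/s\rceil$.

A *tooth* is a path with $L$ nodes initialized at $a$, followed by $L^2$ nodes initialized at $b$. Its first node is its *base*. By Lemma 3, the base of an isolated tooth has the value

$$a+\operatorname{clip}_{t/L}\Big(\frac L{L+1}(b-a)\Big).\tag{8}$$

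As $T\to\infty$, this tends to $c$ uniformly for $t\in[T-T_1,T]$. Fix $T>T_1$ so that the error is at most $\varepsilon/2$ for every leaf.

Take $M$ copies of the tooth and join their bases in a path. Identify the first base with the leaf. Do this at every leaf, and initialize the inner nodes of Step 2 anywhere in $K$. The resulting graph is a tree of maximum degree three.

Along the solution on this tree, let $w(t)$ be the force that a given leaf receives from its parent, so $|w|_\infty\le1$. Solve the flow on a single tooth with forcing $w/M$ at its base, and copy this solution to all $M$ teeth. On the edge between bases $j$ and $j+1$, choose

$$s_{j,j+1}=(1-j/M)\,w .$$

This is admissible because the bases agree, and it gives every base the net outside force $w/M$. We have thus solved the flow on the attached tree with forcing $w$ at the leaf. By uniqueness, this is the actual motion.

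By Lemma 2, the leaf differs from (8) by at most $t/M$ in each coordinate. For $M\ge2T/\varepsilon$, the hypothesis of the claim holds, and part 2 follows. ∎

### C. Proof of Theorem 2

Take $\omega=1$ and $|H_j|\le1$ for all $j$. We use two facts. Every row of $H_j$ has Euclidean norm at most one. The spectral norm of a symmetric matrix is at most its largest absolute row sum.

*(1) The exact value.* Identify $\mathbb S^m$ with $\mathbb R^{m(m+1)/2}$ through the entries on and above the diagonal. Let $K=\{B\in\mathbb S^m:|B|\le1\}$.

For $q\ne q'$, the inequality $|B_{pq}|+|B_{pq'}|\le\sqrt2$ holds on $K$, and hence on $\operatorname{Oct}(K)$. Summing over the $\binom m2$ pairs in row $p$ gives

$$\sum_q|B_{pq}|\le\frac m{\sqrt2}.\tag{9}$$

By Theorem 1, $\Gamma\le m/\sqrt2$ on every graph.

Conversely, we show that $J/\sqrt2\in\operatorname{Oct}(K)$. It suffices to find, for any two distinct positions, a matrix in $K$ that equals $1/\sqrt2$ at both. Put $1/\sqrt2$ at those positions and their transposes, and zero elsewhere.

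- If the positions share no index, the norm is $1/\sqrt2$.
- If they are $(p,q)$ and $(p,q')$ with $p,q,q'$ distinct, the norm is $1$.
- If they are $(p,p)$ and $(p,q)$, also put $-1/\sqrt2$ at $(q,q)$. The nonzero block is then a reflection, of norm $1$.

Since $|J/\sqrt2|=m/\sqrt2$, part 2 of Theorem 1 completes the proof of part 1.

*(2) Bounds for every graph.* For each entry, the sum of squares over all nodes is nonincreasing in time. Each row of $z_i(t)$ therefore has Euclidean norm at most $\sqrt N$, which gives $\Gamma\le\sqrt{Nm}$.

For the lower bound, fix a node $i$ of degree $d$. Consider scalar data $y_i(0)=a>0$ and $y_j(0)=-a$ for $j\ne i$. Always $y_i(t)\ge a-dt$. On the graph with $i$ deleted, each node receives forcing at most one, so Lemma 2 gives $y_j(t)\le-a+t$. Thus $y_i$ exceeds all other values for $t<2a/(d+1)$. By oddness, for either sign of $a$,

$$y_i(t)=a-dt\operatorname{sgn}(a),\qquad0\le t\le\frac{2|a|}{d+1}.\tag{10}$$

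Let $\mu=3^l$ be the largest power of three not exceeding $m$. We work in a $\mu\times\mu$ block, padded with zeros. Define

$$A_{pq}=\mu^{-1/2}\cos(2\pi\,p\cdot q/3),\qquad p,q\in\mathbb Z_3^l .$$

This symmetric matrix is the real part of a unitary Fourier matrix, so $|A|\le1$. Its entries sum to $\sqrt\mu$. Each entry is $\mu^{-1/2}$ or $-\mu^{-1/2}/2$, so

$$\operatorname{sgn}(A)=\tfrac43\sqrt\mu\,A-\tfrac13J .$$

Take $H_i=A$ and $H_j=-A$ for $j\ne i$. At $t=1/(2d\sqrt\mu)$, formula (10) applies to every entry and gives

$$z_i(t)=\frac A3+\frac J{6\sqrt\mu}.$$

The Rayleigh quotient at the all-ones vector is at least $\sqrt\mu/6$. Since $\mu>m/3$, this exceeds $\sqrt m/11$.

*(3a) Paths and cycles.* Fix a node $i$, a row $p$ and a time $t>0$. Put $\ell=\min\{N,\lceil t\sqrt m\rceil\}$. Let $\mathcal W$ and $\mathcal W'$ be the sets of nodes within distance $\ell-1$ and $\ell-2$ of $i$, respectively. Then $|\mathcal W|\le2\ell$ and $|\mathcal W'|\le2(\ell-1)\le2t\sqrt m$.

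For a column $q$, write $y_j=(z_j)_{pq}$ and $a_{jq}=y_j(0)$. Changing the sign of this scalar solution if necessary, assume $v_q:=y_i(t)\ge0$. Let $\mathcal I$ be the connected component of $\{j:y_j(t)\ge v_q\}$ that contains $i$.

Suppose first that $|\mathcal I|\ge\ell$. Choose an arc $\mathcal J\subseteq\mathcal I$ of $\ell$ nodes containing $i$, so that $\mathcal J\subseteq\mathcal W$. If $\ell=N$, it has no boundary edges. Otherwise it has at most two, and $\ell\ge t\sqrt m$. Summing (1) over $\mathcal J$ and integrating gives

$$v_q\le\frac1\ell\sum_{j\in\mathcal J}a_{jq}+\frac2{\sqrt m}\le\Big(\frac1\ell\sum_{j\in\mathcal W}a_{jq}^2\Big)^{1/2}+\frac2{\sqrt m}.\tag{11}$$

Suppose instead that $|\mathcal I|<\ell$. Then $\mathcal I\subseteq\mathcal W'$, and $\mathcal I$ has at least one boundary edge. By Lemma 3, every boundary edge has pulled $\mathcal I$ downward throughout $[0,t]$. Hence $|\mathcal I|v_q\le\sum_{j\in\mathcal I}a_{jq}-t$. The inequality $a\le|\mathcal I|a^2/(4t)+t/|\mathcal I|$ now gives

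$$v_q\le\frac1{4t}\sum_{j\in\mathcal W'}a_{jq}^2 .\tag{12}$$

In both cases $v_q$ is at most the sum of the right sides of (11) and (12). Sum over $q$, using $\sum_qa_{jq}^2\le1$ and the Cauchy–Schwarz inequality:

$$\sum_qv_q\le\sqrt{2m}+2\sqrt m+\tfrac12\sqrt m<4\sqrt m .$$

*(3b) Complete graphs.* For one scalar entry, let $\rho^2=\frac1N\sum_jy_j(0)^2$, so that $\sum_jy_j(t)^2\le N\rho^2$. At almost every time, nodes with equal values have equal derivatives. Summing (1) over the nodes that agree with node $i$ gives

$$\dot y_i=|\{j:y_j>y_i\}|-|\{j:y_j<y_i\}|.$$

If $y_i>\sqrt2\rho$, fewer than $N/2$ nodes have $y_j\ge y_i$, so $\dot y_i<0$. The same argument applies to $-y$. Therefore $y_i(t)^2\le y_i(0)^2+2\rho^2$. Summing along a row bounds its squared Euclidean norm by $3$, and hence its absolute sum by $\sqrt{3m}$. ∎

### D. Proof of Theorem 3

*(1) Below the threshold.* For one entry $y_i=(z_i)_{pq}$, let $U$ be the standard deviation of $y_1,\dots,y_N$. Then $U(0)\le h_r$. By connectivity,

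$$\sum_{\mathcal E}|y_i-y_j|\ge\max_iy_i-\min_iy_i\ge2U .$$

Thus $NU\dot U\le Nh_2U-2\omega U$ almost everywhere. Since $\sum_iz_i=H$, it follows that $z_i=\bar H$ for

$$t\ge T:=\frac{Nh_r}{2\omega-Nh_2}.$$

Apply Lemma 2 to two signed entries in the same row of $z_i-h_cI_m$, with $c=\sqrt2h_r$ and $d=\sqrt2h_2$. The summation that gave (9) yields, for $t\le T$,

$$|z_i(t)-h_cI_m|\le\frac m{\sqrt2}(h_r+h_2T)=h_c\,\frac{2\omega\theta}{2\omega-Nh_2}<h_c .$$

For $t\ge T$ we have $\lambda_1(z_i)\ge h_1/N$. This proves (4), and Lemma 4 gives the remaining claims.

*(2) Above the threshold.* Choose constant Hessians as in Lemma 1. Let $t_0>0$ be the first time at which some estimate $z_i$ is singular, and let $v$ be a unit null vector of $z_i(t_0)$. Since $\omega$ only rescales time, the Hessians and $v$ can be chosen independently of $\omega$. Set $R_j(t)=-\exp(-t)\,v$ for all $j$. Assumption 2 then holds.

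On $[0,t_0)$ all $z_j$ are positive definite, and the solution of (3) exists by the first estimate in the proof of Lemma 4. The coupling terms cancel in the sum over agents, so

$$\frac d{dt}\sum_jv^\top x_j=-k\sum_jv^\top(H_jx_j+R_j)-\exp(-t)\sum_jv^\top z_j^{-1}v .\tag{13}$$

Every term of the last sum is positive. Since $z_i$ is Lipschitz in time, the Cauchy–Schwarz inequality gives

$$v^\top z_i^{-1}v\ge\frac1{v^\top z_iv}\ge\frac1{C(t_0-t)}$$

for some constant $C$. If $x$ were bounded on $[0,t_0)$, integrating (13) would give $\sum_jv^\top x_j\to-\infty$, a contradiction. The last assertion follows from Theorem 2. ∎

### E. Proof of Theorem 4

*(1) Necessity.* We first find a unit vector $v$ with $v^\top Av=0$ and $Q(v):=v^\top\Psi(A)v\ne0$.

Suppose there is none. Choose coordinates $v=(v_+,v_-,v_0)$ in which $v^\top Av=|v_+|^2-|v_-|^2$. The first two blocks are nontrivial because $A$ is indefinite. The null cone is invariant under a sign change of each block, so $Q$ has no cross terms between blocks. Moreover $Q(0,0,v_0)=0$, and $Q(v_+,0,0)=-Q(0,v_-,0)$ whenever $|v_+|=|v_-|$. Thus $Q$ is a multiple of $v^\top Av$, contrary to the hypothesis.

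The difference $Y=z_1-z_2$ solves $\dot Y=-2\Psi(Y)$. With $Y(0)=A$, there is a small $t_1>0$ for which $\delta:=v^\top Y(t_1)v/2\ne0$. Choose

$$H_{1,2}=\bar H\pm\tfrac12A,\qquad\bar H=\tfrac12|\delta|\,vv^\top+M(I_m-vv^\top).$$

Since $v^\top H_{1,2}v=|\delta|/2>0$, a Schur complement shows that both Hessians are positive definite for large $M$. However, $z_{1,2}=\bar H\pm Y/2$, so one of the numbers $v^\top z_{1,2}(t_1)v=|\delta|/2\pm\delta$ is negative. By continuity, that estimate was singular at an earlier time.

*(2) The radial coupling.* Let $U^2=\frac1N\sum_i|z_i-\bar H|_F^2$. Some two estimates are at Frobenius distance at least $U$, and a path of fewer than $N$ edges joins their nodes. Hence

$$\sum_{\mathcal E}|z_i-z_j|_F\ge U,\qquad\sum_{\mathcal E}|z_i-z_j|_F^3\ge U^3/N^2 .$$

Since $|\dot H_i|_F\le\sqrt m\,h_2$, we obtain almost everywhere, while $U>0$,

$$\dot U\le\sqrt m\,h_2-\frac\omega N\Big(1+\frac{U^2}{N^2}\Big)\le-\frac\omega{2N}\Big(1+\frac{U^2}{N^2}\Big).$$

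So $\arctan(U/N)$ decreases at rate at least $\omega/(2N^2)$. Therefore $U=0$ for $t\ge T:=\pi N^2/\omega$.

Fix a unit vector $v$ and put $a_i=(h_--h_2t-v^\top z_iv)_+$. Let $\Psi_{ij}=-\Psi_{ji}$ be the value of the coupling on edge $ij$. Since $v^\top\dot H_iv\ge-h_2$,

$$\frac d{dt}\frac12\sum_ia_i^2\le\sum_{\mathcal E}(a_i-a_j)\,v^\top\Psi_{ij}v .$$

If $a_i>a_j$, then $v^\top(z_i-z_j)v<0$, and $\Psi_{ij}$ is a positive multiple of $z_i-z_j$. Every term on the right is therefore nonpositive. As $a(0)=0$, we get $\lambda_1(z_i(t))\ge h_--h_2t$ for all $t$.

Use this bound for $t\le T$, and $\lambda_1(\bar H)\ge h_1/N$ for $t\ge T$. Lemma 4 completes the proof. ∎
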